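\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Int}{Int}
\newcommand{\Eo}{\overline{\mathcal{E}}_P}
\newcommand{\Ei}{\underline{\mathcal{E}}_P}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Wakaiki--Yamamoto Stability Theorem\\
for Sampled-Data Switched Systems with Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wakaiki and Yamamoto on ultimate bounds for sampled-data switched linear systems with static quantizers. The hypotheses and constants are theirs. The modes share a quadratic Lyapunov function between two ellipsoids, the quantizer vanishes near the origin, and sampling is sufficiently fast. Each sampling interval contains at most one switch, and the time during which the plant and controller modes differ is small on average. The proof has two steps. One Gronwall estimate, taken backward from the present time, bounds the growth of the Lyapunov function. One barrier inequality then shows that a state starting inside the outer ellipsoid stays there and is confined to a smaller ellipsoid after an explicit time. A packing argument also shortens the reduction to a dwell-time condition.
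\end{abstract}

\section{Introduction}

When a feedback loop is closed over a digital channel, the controller sees the plant at isolated instants and with finite precision. If the plant also switches among several modes, then the mode last reported to the controller may be out of date. The wrong gain is applied until the next sample arrives, and the state can grow in the meantime. Background on switched systems and on quantized control can be found in \cite{LiberzonBook} and \cite{Nair}, respectively.

Liberzon \cite{Liberzon2014} stabilized such plants by means of dynamic quantizers. With a finite-level static quantizer one asks instead for an ultimate bound, as Ishii, Ba\c{s}ar, and Tempo \cite{Ishii} did for a single mode. Wakaiki and Yamamoto \cite{WYconf,WY} obtained an ultimate bound for switched plants. Their condition limits the \emph{total mismatch time}, the time during which the plant and the controller are in different modes. It is a relative of the activation-time conditions in \cite{Zhai,Muller}. Time-varying delays were later treated in \cite{Yan}.

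Our purpose is to simplify the proof of the main result of Wakaiki and Yamamoto, \cite[Theorem~3.8]{WY}. The only proofs known to us are those of \cite{WYconf,WY}, which follow the same route. The proof in \cite{WY} rests on eight auxiliary statements. Five of them bound the growth of the Lyapunov function during a mismatch. They use the switched transition matrix, its inverse, and an induction over the switching times. The other three describe how the state enters a small ellipsoid, when it can leave, and how it returns. The excursions must then be joined together, which requires an argument that the exit times do not accumulate.

We prove the same theorem, with the same constants, from two short lemmas. First, we estimate the length of the path traveled since the last sample, integrating \emph{backward} from the present time. This gives at once the two bounds that are derived separately in \cite{WY}, and no transition matrix appears. Second, we compare the Lyapunov function with \emph{one explicit barrier}. This yields boundedness and the ultimate bound together, with a formula for the entry time. We never have to show that the state reaches the small ellipsoid or returns to it, and we never enumerate excursions.

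Both steps adapt known ideas. Karafyllis and Krstic \cite[Section~2]{KK} bound the sampling error by a multiple of the present state, using Gronwall's lemma and the triangle inequality. In our notation they require $(\Lambda+\alpha_0)T_se^{\Lambda T_s}<1$. Integrating backward lets us work under the weaker condition \eqref{eq:eta} used in \cite{WY}. Going back to the last time at which a Lyapunov function was below a threshold is a standard device in input-to-state stability. The closest instance that we know is Zhou's proof of \cite[Theorem~3]{Zhou}. There the differential inequality holds everywhere above the threshold. Here it is available only while the samples stay in a bounded set, and the barrier takes care of this restriction. None of the cited results is used in our proofs.

Section~2 describes the system and the assumptions. Section~3 contains the entire proof of the main theorem. The remaining sections are supplementary: Section~4 gives a short derivation of the dwell-time condition of \cite{WY}, Section~5 works out an example, and Section~6 concludes.

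\medskip
\noindent\textbf{Notation}\\
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm that it induces. The extreme eigenvalues of a symmetric matrix $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, and the interior of a set $\Omega$ is $\Int(\Omega)$. Given a sampling period $T_s>0$, we write $[t]^-:=T_s\lfloor t/T_s\rfloor$ for the latest sampling time not exceeding $t$.

\section{Sampled-Data Switched Systems with Quantization}

The setting and the four assumptions of this section are those of \cite{WY}.

\subsection{Switched plant}

The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb{R}^d,\quad u(t)\in\mathbb{R}^m .
\end{equation}
The switching signal $\sigma:[0,\infty)\to\mathcal{P}$ is piecewise constant and right-continuous, and $\mathcal{P}$ is a finite set of two or more modes. A discontinuity of $\sigma$ is called a \emph{switch}.

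\begin{assum}\label{ass:gain}
Each mode $p\in\mathcal{P}$ has a gain $K_p$ that makes $A_p+B_pK_p$ Hurwitz.
\end{assum}

\subsection{Sampling and quantization}

The state and the mode are measured at the times $kT_s$, $k=0,1,2,\dots$.

\begin{assum}\label{ass:one}
No interval $(kT_s,(k+1)T_s)$ contains more than one switch.
\end{assum}

The quantizer $Q:\mathbb{R}^d\to\mathbb{R}^d$ is constant on each cell of a partition of $\mathbb{R}^d$, and every bounded set is covered by finitely many cells.

\begin{assum}\label{ass:zero}
The quantizer vanishes on every cell whose closure contains the origin.
\end{assum}

The controller applies the input
\begin{equation}\label{eq:input}
u(t)=K_{\sigma([t]^-)}\,Q\big(x([t]^-)\big).
\end{equation}
Between consecutive sampling or switching times the closed loop is an affine differential equation. Its trajectories are therefore defined for all $t\ge0$, continuous, and piecewise continuously differentiable. At sampling and switching times, derivatives are taken from the right.

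For a positive definite matrix $P$, put $V(x):=x^\top Px$ and
\[
\Eo(R):=\{x: V(x)\le R^2\lambda_{\max}(P)\},\qquad
\Ei(r):=\{x: V(x)\le r^2\lambda_{\min}(P)\}.
\]
Along a trajectory we write $\dot V(t):=2x(t)^\top P\dot x(t)$.

\begin{assum}\label{ass:lyap}
There are numbers $C>0$ and $R>r>0$ and a positive definite matrix $P$ with the following property. For every constant switching signal, each trajectory of \eqref{eq:plant}--\eqref{eq:input} with $x(0)\in\Eo(R)$ satisfies
\[
\dot V(t)\le -C\|x(t)\|^2\qquad\text{whenever } x(t)\notin\Ei(r).
\]
\end{assum}

\section{Stability under Mode Mismatch}

We call $t$ a \emph{mismatch instant} if $\sigma(t)\ne\sigma([t]^-)$.

\subsection{Upper bounds on $\dot V$}

We begin with the constants of \cite{WY}. Finitely many cells cover $\Eo(R)$. By Assumption~\ref{ass:zero}, those on which $Q\neq0$ are at a positive distance from the origin. Hence $\|Q(x)\|$ is at most a constant multiple of $\|x\|$ on $\Eo(R)$. We may thus fix positive numbers $\alpha_0$ and $\gamma_0(p,q)$ such that, for all $x\in\Eo(R)$,
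\begin{align}
\|B_pK_qQ(x)\|&\le\alpha_0\|x\| &&(p,q\in\mathcal{P}),\label{eq:alpha0}\\
\|PB_pK_q(Q(x)-x)\|&\le\gamma_0(p,q)\|x\| &&(p\ne q).\label{eq:gamma0}
\end{align}
Let $\Lambda:=\max_p\|A_p\|$ and $h:=\int_0^{T_s}e^{\Lambda\tau}d\tau$, so that $e^{\Lambda T_s}=1+\Lambda h$. The growth constant of \cite{WY} is defined under the condition
\begin{equation}\label{eq:eta}
\eta:=\alpha_0h<1,
\end{equation}
which is \cite[(10)]{WY}. With $\alpha_1:=e^{\Lambda T_s}/(1-\eta)$ and $\beta_1:=(\Lambda+\alpha_0)h$, that constant is
\begin{equation}\label{eq:D}
D:=2\max_{p\ne q}\Big(\|P(A_p+B_pK_q)\|+\alpha_1\beta_1\|PB_pK_q\|+\alpha_1\gamma_0(p,q)\Big).
\end{equation}
Since $e^{\Lambda T_s}-1+\eta=\beta_1$, we have
\begin{equation}\label{eq:identity}
\alpha_1-1=\frac{\beta_1}{1-\eta}=e^{-\Lambda T_s}\alpha_1\beta_1\le\alpha_1\beta_1 .
\end{equation}
Finally, set $C_P:=C/\lambda_{\max}(P)$ and $D_P:=D/\lambda_{\min}(P)$.

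The first lemma is the only estimate that we need on the motion between samples.

\begin{lem}\label{lem:sample}
Assume \eqref{eq:alpha0} and \eqref{eq:eta}. If a trajectory of \eqref{eq:plant}--\eqref{eq:input} has $x([t]^-)\in\Eo(R)$, then
\[
\|x([t]^-)-x(t)\|\le(\alpha_1-1)\|x(t)\|,
\qquad\text{and hence}\qquad
\|x([t]^-)\|\le\alpha_1\|x(t)\|.
\]
\end{lem}

\begin{proof}
Put $t_0:=[t]^-$ and $\ell(\tau):=\int_\tau^t\|\dot x(\theta)\|\,d\theta$ for $t_0\le\tau\le t$. Then $\|x(\tau)\|\le\|x(t)\|+\ell(\tau)$, so
\[
-\dot\ell(\tau)=\|\dot x(\tau)\|\le\Lambda\|x(\tau)\|+\alpha_0\|x(t_0)\|\le\Lambda\ell(\tau)+c,
\]
where $c:=(\Lambda+\alpha_0)\|x(t)\|+\alpha_0\ell(t_0)$. Equivalently,
$-\frac{d}{d\tau}\big(e^{\Lambda(\tau-t_0)}\ell(\tau)\big)\le c\,e^{\Lambda(\tau-t_0)}$.
We integrate over $[t_0,t]$ and use $\ell(t)=0$ to get
\[
\ell(t_0)\le ch=\beta_1\|x(t)\|+\eta\,\ell(t_0).
\]
By \eqref{eq:eta} and \eqref{eq:identity}, it follows that $\|x(t_0)-x(t)\|\le\ell(t_0)\le(\alpha_1-1)\|x(t)\|$.
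\end{proof}

The rates of growth and decay of $V$ now follow directly.

\begin{lem}\label{lem:rates}
Let Assumptions \ref{ass:gain}--\ref{ass:lyap} and \eqref{eq:eta} hold, and suppose that $x([t]^-)\in\Eo(R)$.
\begin{enumerate}
\item[(a)] If $t$ is a mismatch instant, then $\dot V(t)\le D\|x(t)\|^2\le D_PV(x(t))$.
\item[(b)] If it is not, and if $x(t)\notin\Ei(r)$, then $\dot V(t)\le-C\|x(t)\|^2\le-C_PV(x(t))$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x=x(t)$, $z=x([t]^-)$, $p=\sigma(t)$, and $q=\sigma([t]^-)$. In both parts the second inequality comes from $\lambda_{\min}(P)\|x\|^2\le V(x)\le\lambda_{\max}(P)\|x\|^2$.

(a) By Lemma~\ref{lem:sample} and \eqref{eq:gamma0},
\begin{align}
\dot V(t)&=2x^\top\big[P(A_p+B_pK_q)x+PB_pK_q(z-x)+PB_pK_q(Q(z)-z)\big]\notag\\
&\le2\Big(\|P(A_p+B_pK_q)\|+(\alpha_1-1)\|PB_pK_q\|+\alpha_1\gamma_0(p,q)\Big)\|x\|^2 .
\label{eq:growth}
\end{align}
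This is at most $D\|x\|^2$ by \eqref{eq:identity}.

(b) By Assumption~\ref{ass:one}, the interval $([t]^-,t]$ contains at most one switch. Since $p=q$, it contains none. Up to a time shift, the motion on $[[t]^-,t]$ is thus that of the closed loop with constant mode $p$ and initial state $z$, to which Assumption~\ref{ass:lyap} applies.
\end{proof}

\subsection{Ultimate bound from the total mismatch time}

\begin{defn}[\cite{WY}]
For $t>s\ge0$, the \emph{total mismatch time} $\mu(t,s)$ is the length of the set of mismatch instants in $[s,t)$.
\end{defn}

Both $\sigma(\tau)$ and $\sigma([\tau]^-)$ are piecewise constant and right-continuous in $\tau$, so this set is a finite union of intervals that contain their left endpoints.

The following statement is \cite[Theorem~3.8]{WY}, supplemented by a formula for $T_r$. We list \eqref{eq:eta} explicitly; in \cite{WY} it enters the theorem through the definition of $D$.

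\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:gain}--\ref{ass:lyap} and \eqref{eq:eta} hold. Let $L\ge0$ and $\kappa>1$ satisfy
\begin{gather}
L<\frac{C_P}{C_P+D_P},\label{eq:L}\\
\kappa^2r^2\lambda_{\min}(P)<R^2\lambda_{\max}(P),\label{eq:kappa}
\end{gather}
and put $f(\kappa):=2\log\kappa/(C_P+D_P)$. Suppose that
\begin{align}
\mu(t,0)&\le Lt &&\text{for all } t>0,\label{eq:mu0}\\
\mu(t,T_0)&\le f(\kappa)+L(t-T_0) &&\text{for all mismatch instants $T_0$ and all $t>T_0$.}\label{eq:muT}
\end{align}
Then, for every $x(0)\in\Int(\Eo(R))$ and $\sigma(0)\in\mathcal{P}$, the trajectory of \eqref{eq:plant}--\eqref{eq:input} satisfies
\[
x(t)\in\Int(\Eo(R))\quad(t\ge0),\qquad x(t)\in\Int(\Ei(\kappa r))\quad(t\ge T_r),
\]
where
\[
T_r:=\frac1\omega\log\frac{R^2\lambda_{\max}(P)}{\kappa^2r^2\lambda_{\min}(P)},
\qquad \omega:=C_P-(C_P+D_P)L>0 .
\]
\end{thm}

\begin{proof}
Note first that \eqref{eq:muT} extends to every starting time:
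\begin{equation}\label{eq:muall}
\mu(t,s)\le f(\kappa)+L(t-s)\qquad(t>s\ge0).
\end{equation}
Indeed, either $\mu(t,s)=0$, or $[s,t)$ has a first mismatch instant $T_0$, in which case $\mu(t,s)=\mu(t,T_0)$ and $t-T_0\le t-s$.

Put $v(t):=V(x(t))$, $a:=r^2\lambda_{\min}(P)$, and $b:=R^2\lambda_{\max}(P)$. We claim that
\begin{equation}\label{eq:barrier}
v(t)<w(t):=\max\{be^{-\omega t},\ \kappa^2a\}\qquad(t\ge0).
\end{equation}
Both conclusions follow from this, because $w\le b$ by \eqref{eq:kappa} and $w(t)=\kappa^2a$ for $t\ge T_r$.

We have $v(0)<b=w(0)$. If \eqref{eq:barrier} fails, there is therefore a first time $t>0$ with $v(t)=w(t)$. Let $s$ be the last time in $[0,t]$ with $v(s)\le a$, or let $s=0$ if there is no such time. Since $v(t)\ge\kappa^2a>a$, we have $s<t$.

On $[0,t]$ we have $v\le w\le b$, so all samples taken up to time $t$ lie in $\Eo(R)$. On $(s,t]$ we have $v>a$. By Lemma~\ref{lem:rates}, the derivative of $\log v$ on $(s,t)$ is at most $D_P$ at mismatch instants and at most $-C_P$ elsewhere. Integration gives
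\[
v(t)\le v(s)\exp\big((C_P+D_P)\mu(t,s)-C_P(t-s)\big).
\]
If $s=0$, then \eqref{eq:mu0} yields
\[
v(t)\le v(0)e^{-\omega t}<be^{-\omega t}.
\]
If $s>0$, then $v(s)\le a$, and \eqref{eq:muall} yields
\[
v(t)\le a\kappa^2e^{-\omega(t-s)}<\kappa^2a .
\]
Either way $v(t)<w(t)$, a contradiction.
\end{proof}

\begin{rem}\label{rem:anyD}
The proof uses \eqref{eq:eta} and \eqref{eq:D} only through Lemma~\ref{lem:rates}(a). The theorem therefore holds for any constant $D>0$ for which that assertion is true, however the constant has been obtained.
\end{rem}

\section{Reduction to a Dwell-Time Condition}

Following \cite{WY}, we say that $\sigma$ has \emph{dwell time} $T_d$ if it has no switch before time $T_d$ and any two switches are at least $T_d$ apart. The total mismatch time of such a signal is bounded in \cite[Proposition~4.1]{WY} by a case analysis of the switching times. A packing argument is shorter, and it lowers the additive constant from $T_s$ to $(1-1/n)T_s$.

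\begin{prop}\label{prop:dwell}
Let $n$ be a positive integer. If $\sigma$ has dwell time $nT_s$, then for all $t>s\ge0$,
\[
\mu(t,0)\le\frac tn,\qquad \mu(t,s)\le\Big(1-\frac1n\Big)T_s+\frac{t-s}{n}.
\]
\end{prop}

\begin{proof}
Let $M$ be the set of mismatch instants in $[s,t)$. An interval $[kT_s,(k+1)T_s)$ can meet $M$ only if it contains a switch. The indices $k$ of such intervals are at least $n$, and any two of them differ by at least $n$. Hence the $n$ translates $M-jT_s$, $j=0,\dots,n-1$, are pairwise disjoint subsets of $[0,t)$. They also lie in $[s-(n-1)T_s,t)$. Comparing lengths, we obtain
\[
n\,\mu(t,s)\le\min\{t,\ t-s+(n-1)T_s\}.\qedhere
\]
\end{proof}

The additive constant cannot be lowered further. If the only switch occurs at $s=nT_s+\varepsilon$ with $0<\varepsilon<T_s$, and if $t=(n+1)T_s$, then $\mu(t,s)-(t-s)/n=(1-1/n)(T_s-\varepsilon)$. Matching lower bounds over long intervals are given in \cite[Proposition~4.3]{WY}.

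The next result contains \cite[Theorem~4.2]{WY}, which is the case $\kappa=\exp(T_s(C_P+D_P)/2)$.

\begin{thm}\label{thm:dwell}
Let Assumptions \ref{ass:gain}--\ref{ass:lyap} and \eqref{eq:eta} hold, and let $\Lambda>0$, as the formulas of \cite{WY} presuppose. Take an integer $n\ge1+D_P/C_P$ and a number
\begin{equation}\label{eq:kappadwell}
\kappa\ge\exp\Big(\Big(1-\frac1n\Big)\frac{T_s(C_P+D_P)}{2}\Big)
\end{equation}
that satisfies \eqref{eq:kappa}. Then there is $T_r\ge0$ such that, for every $\sigma$ with dwell time $nT_s$ and every $x(0)\in\Int(\Eo(R))$, the state lies in $\Int(\Eo(R))$ for all $t\ge0$ and in $\Int(\Ei(\kappa r))$ for all $t\ge T_r$.
\end{thm}

\begin{proof}
Since $n>1$, condition \eqref{eq:kappadwell} gives $\kappa>1$ and $f(\kappa)\ge(1-1/n)T_s$. By Proposition~\ref{prop:dwell}, conditions \eqref{eq:mu0} and \eqref{eq:muT} hold with $L=1/n$. If $n>1+D_P/C_P$, then \eqref{eq:L} holds too, and Theorem~\ref{thm:main} applies.

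For the case $n=1+D_P/C_P$, observe that Lemma~\ref{lem:rates}(a) remains true when $D$ is decreased slightly. For a pair with $B_pK_q\ne0$, this follows from \eqref{eq:growth}, because $\Lambda>0$ makes the inequality in \eqref{eq:identity} strict. For a pair with $B_pK_q=0$, the positive term $\alpha_1\gamma_0(p,q)$ can be dropped from \eqref{eq:growth}. With the smaller $D$, condition \eqref{eq:L} holds and $f(\kappa)$ is larger, so we conclude by Remark~\ref{rem:anyD}.
\end{proof}

\section{Numerical Example}

The following scalar example can be checked by hand. Take
\[
A_1=A_2=1,\qquad B_1=1,\quad B_2=-1,\qquad K_1=-3,\quad K_2=3 .
\]
Then $A_p+B_pK_q$ equals $-2$ for $p=q$ and $4$ for $p\ne q$. Let $T_s=0.02$ and $P=1$, and let $Q$ round toward zero to a multiple of $0.01$. Inequalities \eqref{eq:alpha0} and \eqref{eq:gamma0} hold on the whole real line with $\alpha_0=\gamma_0(p,q)=3$, so Lemma~\ref{lem:sample} applies to every sample. We find
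\[
\eta\approx0.0606,\qquad\beta_1\approx0.0808,\qquad\alpha_1\approx1.0860,\qquad D\approx15.043 .
\]
For a constant mode and $z=x([t]^-)$,
\[
\dot V=-4x^2-6x(z-x)-6x(Q(z)-z)\le-3.48x^2+0.06|x|,
\]
which is at most $-3x^2$ when $|x|>0.15$. Thus Assumption~\ref{ass:lyap} holds with $C=3$, $r=0.15$, and $R=10$.

As $1+D_P/C_P\approx6.01$, we take $n=7$. The right-hand side of \eqref{eq:kappadwell} is about $1.1673$, so $\kappa=1.17$ is admissible, whereas the formula of \cite{WY} gives $\kappa\approx1.198$. With $L=1/7$ we get $\omega\approx0.4225$ and $T_r<19.2$. Consequently, under any switching signal with dwell time $0.14$, a trajectory with $|x(0)|<10$ satisfies $|x(t)|<10$ for all $t\ge0$ and $|x(t)|<0.1755$ for all $t\ge19.2$.

\section{Concluding Remarks}

Under its original hypotheses, the theorem of Wakaiki and Yamamoto follows from a backward estimate of the sampling error and the barrier inequality \eqref{eq:barrier}. The barrier also gives an explicit entry time, which is the same for all admissible initial states and switching signals. The argument relies on a Lyapunov function common to all modes. We have not addressed multiple Lyapunov functions or several switches within one sampling interval.

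\end{document}
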